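# A Tight Linear Bound on the Depth of Conforming ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network *conforms* to a hyperplane arrangement if none of its neurons has a breakpoint outside the arrangement. Hertrich, Basu, Di Summa, and Skutella introduced this restriction for the braid arrangement, to express that a network does not create breakpoints only to cancel them later. We determine its worst-case cost. For every essential arrangement in $\mathbb R^n$, conforming networks with $n$ hidden layers represent all continuous functions that are affine on the regions. For every $n$, we construct an arrangement for which $n-1$ hidden layers do not suffice, whatever the width and the weights. The best previous lower bound for conforming networks was $\Omega(\log\log n)$, and unrestricted networks never need more than two hidden layers. As a by-product, we show that saving one layer can force an unrestricted network to break along polynomially more hyperplanes.

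## 1 Introduction

A basic goal of neural network theory is to explain what additional layers are good for. For exact representations with ReLU activations, one possible explanation has recently been ruled out: two hidden layers already represent every continuous piecewise linear function [6, 20]. These shallow representations rely on cancellation. Their neurons bend along many hyperplanes that play no role in the target function, and the unwanted bends disappear only in the final sum.

In this paper, we ask how deep a network must be if it may not work in this way. It turns out that the depth hierarchy then returns, and that it is exponentially longer than the one originally conjectured for unrestricted networks.

### 1.1 Notation and Definitions

Let $\sigma(x)=\max\{0,x\}$, applied to vectors componentwise. A *neural network* (NN) with $k$ hidden layers computes a function $T_{k+1}\circ\sigma\circ T_k\circ\dots\circ\sigma\circ T_1\colon\mathbb R^n\to\mathbb R$ with affine maps $T_i$. Such a function is continuous and piecewise linear (CPWL).

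A *breakpoint* of a CPWL function $f$ is a point with no neighborhood on which $f$ is affine. We write $B(f)$ for the set of breakpoints. As in [10], $\operatorname{MAX}(p)$ is the set of linear combinations of maxima of $p$ affine functions.

An *arrangement* $\mathcal H$ is a finite set of affine hyperplanes in $\mathbb R^n$. Its *regions* are the closures of the components of $\mathbb R^n\setminus\bigcup\mathcal H$, and its *cells* are the nonempty faces of the regions. Its *rank* is the dimension of the span of its normal vectors. It is *essential* if its rank is $n$, and *central* if all its hyperplanes contain the origin.

Let $\mathcal S(\mathcal H)$ be the space of continuous functions that are affine on each region. If $\mathcal H$ is central and $f\in\mathcal S(\mathcal H)$, then $f-f(0)$ is positively homogeneous. An NN is *$\mathcal H$-conforming* if the output of every hidden neuron, as a function of the network input, lies in $\mathcal S(\mathcal H)$.

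Similarly to [8], we describe conforming NNs by vector spaces. Let $\operatorname{ReLU}_{\mathcal H}(0)$ consist of the affine functions, and set
$$\operatorname{ReLU}_{\mathcal H}(k+1)=\operatorname{ReLU}_{\mathcal H}(k)+\operatorname{span}\{\sigma\circ g\mid g\in\operatorname{ReLU}_{\mathcal H}(k),\ \sigma\circ g\in\mathcal S(\mathcal H)\}.$$
This definition allows skip connections. For essential arrangements they make no difference.

**Lemma 1.1.** *Every function computed by an $\mathcal H$-conforming NN with $k\ge1$ hidden layers lies in $\operatorname{ReLU}_{\mathcal H}(k)$. If $\mathcal H$ is essential, the converse holds too.*

*Proof.* The first statement follows by induction over the layers. For the converse, let $h_1,\dots,h_m$ be affine functions defining the hyperplanes. One conforming layer provides the constants and all $\sigma(\pm h_i)$. It therefore provides all affine functions, the function $e=1+\sum_i|h_i|$, and all of $\operatorname{ReLU}_{\mathcal H}(1)$.

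It remains to pass an already computed function $g$ through a further layer. Since $\mathcal H$ is essential, $g+Ce\ge0$ for large $C$. Then $g=\sigma(g+Ce)-\sigma(Ce)$, and both neurons conform. ∎

### 1.2 Representations With and Without Cancellation

Wang and Sun [18] proved that every CPWL function on $\mathbb R^n$ lies in $\operatorname{MAX}(n+1)$. Computing maxima along binary trees gives $\operatorname{MAX}(2^k)$ with $k$ hidden layers, so $\lceil\log_2(n+1)\rceil$ hidden layers always suffice [1].

Hertrich, Basu, Di Summa, and Skutella [10] conjectured that this bound is optimal. As evidence, they showed that $\max\{0,x_1,\dots,x_4\}$ needs three hidden layers if the NN conforms to the *braid arrangement*, which consists of the hyperplanes $x_i=x_j$ and $x_i=0$. These are exactly the hyperplanes along which the maximum bends. Grillo, Hertrich, and Loho [8] extended this to a lower bound of $\Omega(\log\log n)$ in dimension $n$, and suggested studying other fans.

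The conjecture itself was refuted by Bakaev et al. [4]. Later, Brunck et al. [6] and Zimmermann [20] showed that two hidden layers always suffice; see [6] for further concurrent work.

### 1.3 Our Main Question

Conformity is thus a real restriction. For the maximum function it costs at most logarithmic depth, because the binary tree conforms to the braid arrangement. This argument does not extend to other functions. Even the representation in [10, Theorem 4.1], which uses only the affine pieces of a convex function $f$, compares pieces that are not adjacent. It therefore creates hyperplanes along which $f$ does not bend.

**Question 1.2.** *Can every function in $\mathcal S(\mathcal H)$ be computed by an $\mathcal H$-conforming NN? If so, how many hidden layers are needed in the worst case over all arrangements in $\mathbb R^n$?*

### 1.4 Contribution and Outline

We show that the answer is yes, and that the number is exactly $n$. Section 2 contains the upper bound.

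**Theorem 1.3.** *Let $\mathcal H$ be an arrangement in $\mathbb R^n$, let $f\in\mathcal S(\mathcal H)$, and let $k\ge0$. If $\mathcal H$ has rank at most $k$, or if $f\in\operatorname{MAX}(k+1)$, then $f\in\operatorname{ReLU}_{\mathcal H}(k)$. In particular, $\operatorname{ReLU}_{\mathcal H}(n)=\mathcal S(\mathcal H)$.*

Our main result, proved in Section 3, is the matching lower bound.

**Theorem 1.4.** *For every $n\ge1$, there is a central, essential arrangement $\mathcal H$ of $2^{O(n^3)}$ rational hyperplanes in $\mathbb R^n$ with*
$$\operatorname{ReLU}_{\mathcal H}(0)\subsetneq\operatorname{ReLU}_{\mathcal H}(1)\subsetneq\dots\subsetneq\operatorname{ReLU}_{\mathcal H}(n)=\mathcal S(\mathcal H).$$
*Moreover, there is a convex, positively homogeneous CPWL function $f\notin\operatorname{ReLU}_{\mathcal H}(n-1)$ with $B(f)=\bigcup\mathcal H$.*

For this $f$, conformity means precisely that every breakpoint of a neuron is a breakpoint of $f$. This can be achieved with $n$ hidden layers and not with fewer. Since $f\in\operatorname{MAX}(n+1)$, the term $k+1$ in Theorem 1.3 is also optimal for every $k$. It takes the place of the term $2^k$ from the binary tree construction.

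Our arrangement is not the braid arrangement, and we obtain no new bound for the maximum function itself.

In Section 4 we derive a statement about all NNs. Define the *hyperplane count* of an NN as the smallest size of an arrangement to which it conforms.

**Theorem 1.5.** *For every $n\ge3$ there are $c,\varepsilon>0$ such that the following holds for infinitely many $m$. Some convex CPWL function on $\mathbb R^n$ is computed by an NN with $n$ hidden layers and hyperplane count at most $m$, while every NN computing it with fewer hidden layers has hyperplane count at least $c\,m^{1+\varepsilon}$.*

Section 5 lists some open questions.

### 1.5 Further Related Work

**Lower bounds under other restrictions.** Logarithmic depth is necessary for integer weights [9] and for weights that are $N$-ary fractions with $N$ fixed [2]. Lower bounds under sign constraints on the weights appear in [3, 17]. Our bounds allow arbitrary real weights. See also [15] for a recent duality approach to depth.

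**Nested absolute values.** Functions on hyperplane arrangements have long been studied in circuit theory. Chua and Deng [7] identified the consistent variation property, which underlies Lemma 3.3 below. Kahlert and Chua [11] analyzed degenerate intersections, and Lin, Xu, and Unbehauen [13] represented CPWL functions by nested absolute values. The rank bound in Theorem 1.3 is close in spirit to this work.

**Local decompositions.** Koutschan, Ponomarchuk, and Schicho [12], and Zanotti [19] in the plane, decompose CPWL functions into their local conical parts. We do the same in Section 2, where we also use a periodicity argument of Lu [14]. The idea in Section 4 of forcing hyperplanes through many locally hard points appears in work of Safran [16].

## 2 Upper Depth Bounds via Localization

In this section we prove Theorem 1.3. The idea is that, for a central arrangement, $f$ agrees on each halfspace with a combination of functions of smaller rank. One further layer glues two such halves together.

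For a CPWL function $f$ and a point $z$, the *localization* $f^z$ is the unique function that agrees with $f$ near $z$ and is affine on every ray starting at $z$. It depends linearly on $f$. If $f\in\mathcal S(\mathcal H)$, then $f^z\in\mathcal S(\mathcal H_z)$, where $\mathcal H_z$ consists of the hyperplanes of $\mathcal H$ through $z$.

**Observation 2.1.** *If $f\in\operatorname{MAX}(p)$, then $f^z\in\operatorname{MAX}(p)$. If $f\in\operatorname{ReLU}_{\mathcal H}(k)$, then $f^z\in\operatorname{ReLU}_{\mathcal H_z}(k)$. The analogous statements hold for restriction to an affine subspace with the induced arrangement.*

*Proof.* Localizing a maximum deletes the terms that are not maximal at $z$. The function $(\sigma\circ g)^z$ equals $g^z$, $0$, or $\sigma\circ g^z$ according to whether $g(z)$ is positive, negative, or zero. The second claim follows by induction on $k$. The claims about restriction are immediate. ∎

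**Lemma 2.2.** *Let $\mathcal H$ be essential, and choose a point $z_F$ in the relative interior of each bounded cell $F$. Then every $f\in\mathcal S(\mathcal H)$ satisfies*
$$f=\sum_{F\text{ bounded}}(-1)^{\dim F}f^{z_F}.$$

*Proof.* For a face $F$ of a full-dimensional polyhedron $P$, let $P_F$ be the intersection of the facet-defining halfspaces of $P$ whose boundary contains $F$. The Brianchon–Gram identity (see [5]) states that, for a polytope $P$,
$$\mathbf 1_P=\sum_F(-1)^{\dim F}\mathbf 1_{P_F},\tag{1}$$
where $F$ ranges over all nonempty faces, including $P$.

The identity also holds for an unbounded $P$ containing no line, if $F$ ranges over the bounded faces only. To verify it at a point $x$, truncate $P$ to a polytope by a halfspace whose interior contains $x$ and all vertices of $P$. Each unbounded face of $P$ gives two faces of the polytope. Their dimensions differ by one, and their contributions at $x$ cancel.

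Now let $f_P$ be the affine piece of $f$ on the region $P$. Outside $\bigcup\mathcal H$ we have $f^{z_F}=\sum_{P\supseteq F}f_P\mathbf 1_{P_F}$. Multiplying (1) by $f_P$ and summing over all regions proves the claim outside $\bigcup\mathcal H$. By continuity it holds everywhere. ∎

**Lemma 2.3.** *Let $\mathcal H$ be central and essential, let $f\in\mathcal S(\mathcal H)$ with $f(0)=0$, and let $h\ne0$ be a linear function. Then $f$ agrees on $\{h\ge0\}$ with a linear combination of localizations $f^z$ at points $z\neq0$.*

*Proof.* The arrangement induced on $E=\{h=1\}$ is essential, and localization at a point of $E$ commutes with restriction to $E$. By Lemma 2.2, $f$ agrees on $E$ with a combination of functions $f^z$ with $z\in E$. These functions have linear pieces and conform to central arrangements, so they are positively homogeneous, as is $f$. The equality therefore extends to $\{h>0\}$ and to its closure. ∎

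**Lemma 2.4.** *If $w\colon\mathbb R^n\to\mathbb R$ lies in $\operatorname{MAX}(n)$ and vanishes outside a pointed polyhedral cone $K$, then $w=0$.*

*Proof.* Write $\Delta_dw(x)=w(x+d)-w(x)$. For any $n$ affine functions there is a vector $d\neq0$ on which their linear parts agree, and then $\Delta_d^2$ annihilates their maximum. Hence a product of operators $\Delta_d$ with $d\ne0$ annihilates $w$.

Consider the functions that vanish outside finitely many translates of $K$. Each $\Delta_d$ with $d\neq0$ preserves this class. It is also injective on it, because one of $\pm d$ is not in $K$, so repeated steps in that direction leave every translate of $K$. Thus $w=0$. ∎

*Proof of Theorem 1.3.* We use induction on the rank $r$ of $\mathcal H$, for all $k$ at once. If $r=0$, then $f$ is affine.

Let $r\ge1$, and let $\pi$ be the orthogonal projection onto the span of the normal vectors. All pieces of $f$ have the same slopes along $\ker\pi$, so $f-f\circ\pi$ is linear. Restricting to the image of $\pi$, we may assume $r=n$. By Lemma 2.2 and Observation 2.1, it suffices to treat the localizations of $f$, and those of smaller rank are covered by induction. We may therefore assume that $\mathcal H$ is central and essential and that $f(0)=0$. Note that $\mathcal H_z$ has rank less than $n$ for all $z\ne0$.

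First suppose $n\le k$. Let $h$ define a hyperplane of $\mathcal H$. Lemma 2.3 and induction give $f_+,f_-\in\operatorname{ReLU}_{\mathcal H}(n-1)$ with $f=f_+$ on $\{h\ge0\}$ and $f=f_-$ on $\{h\le0\}$. The difference $f_+-f_-$ is Lipschitz and vanishes on $\{h=0\}$, so $|f_+-f_-|\le C|h|$ for some $C>0$. Checking the two halfspaces separately gives
$$f=f_-+\sigma(f_+-f_-+Ch)-\sigma(Ch).$$
The middle term lies in $\mathcal S(\mathcal H)$ because the other three do. Hence $f\in\operatorname{ReLU}_{\mathcal H}(n)$.

Now suppose $n>k$, so that $f\in\operatorname{MAX}(k+1)$. Choose a linear function $h$ that vanishes on no one-dimensional cell. Lemma 2.3, Observation 2.1, and induction give $f_+\in\operatorname{ReLU}_{\mathcal H}(k)\cap\operatorname{MAX}(k+1)$ with $f=f_+$ on $\{h\geq0\}$. The function $f-f_+\in\operatorname{MAX}(n)$ vanishes on every region that meets $\{h>0\}$. All other regions lie in the pointed cone generated by the one-dimensional cells on which $h$ is negative. By Lemma 2.4, $f=f_+$. ∎

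## 3 A Matching Lower Bound via Crossing Breakpoints

In this section we prove Theorem 1.4 by gaining one layer per dimension. We start with many hard functions on $\mathbb R^k$ that sum to zero. Pulling them apart as a new coordinate grows yields a function on $\mathbb R^{k+1}$. We arrange that a neuron can help to compute this function only if it contributes to all the old functions at once. If the neuron is too shallow, then the positive and the negative part of its input must bend along walls that cross each other. This is impossible, since the product of the two parts is zero.

We first record how a function $u\in\mathcal S(\mathcal H)$ bends. Fix a defining affine function for each hyperplane. Near a point that lies on exactly one hyperplane $\{h=0\}$, we have $u=\ell+\alpha|h|$ with $\ell$ affine. We call $\alpha$ the *bend* of $u$ at that point; it is a scalar version of the facet-function of [10]. The set $B(u)$ is the closure of the set of points with nonzero bend, and $u$ is convex if all bends are nonnegative.

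Near a point on exactly two hyperplanes $\{h=0\}$ and $\{h'=0\}$, we have
$$u=\ell+\alpha|h|+\alpha'|h'|.\tag{2}$$
Indeed, the four changes of the affine piece around the intersection sum to zero. Since $h$ and $h'$ are linearly independent, each hyperplane carries the same bend on both sides of the other.

### 3.1 Hard Families

For $k\ge2$, sign vectors $s,t\in\{\pm1\}^k$, and $c\in\mathbb R$, define the *walls*
$$S(s)=\{x\in\mathbb R^k\mid x_2=0,\ s_jx_j>0\text{ for all }j\ne2\},$$
$$T(c,t)=\{x\in\mathbb R^k\mid x_1=cx_2,\ t_jx_j>0\text{ for all }j\ne1\}.$$
Each wall is a relatively open subset of a hyperplane.

**Definition 3.1.** A *hard family* in $\mathbb R^k$ is a finite family of triples $(\mathcal H_b,f_b,\phi_b)$, $b\in I$. Here $\mathcal H_b$ is a central arrangement, $f_b\in\mathcal S(\mathcal H_b)$ is positively homogeneous, and $\phi_b\colon\mathcal S(\mathcal H_b)\to\mathbb R$ is linear. We require the following.

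- **(F1)** $\sum_bf_b=0$, and $\phi_b(f_b)=1$ for all $b$.
- **(F2)** If $u_b\in\mathcal S(\mathcal H_b)$ and $\sum_bu_b$ is affine, then $\phi_b(u_b)$ is the same for all $b$.
- **(F3)** Each $\phi_b$ vanishes on $\operatorname{ReLU}_{\mathcal H_b}(k-1)$, and in particular on affine functions.
- **(F4)** If $k\ge2$, then for each $b$ there is $c_b\in[-\frac12,\frac12]$ such that $\phi_b(u)\ne0$ implies $S(s)\cup T(c_b,t)\subseteq B(u)$ for some sign vectors $s,t$.

In $\mathbb R^1$ there is a hard family with $I=\{1,2\}$. Both arrangements consist of the point $0$, and
$$f_b=(-1)^b\sigma,\qquad\phi_b(u)=(-1)^b\bigl(u(1)-2u(0)+u(-1)\bigr).\tag{3}$$

**Proposition 3.2.** *For every $k\ge2$ and every even $N\ge4$, there is a hard family with $N$ members in $\mathbb R^k$. Each of its arrangements consists of $2^{O(k^3)}$ rational hyperplanes, independently of $N$.*

We first deduce the theorem from the proposition.

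*Proof of Theorem 1.4.* For $n=1$, take $f(x)=|x|$. For $n\ge2$, take any member $(\mathcal H,f_0,\phi)$ of a family given by Proposition 3.2. By (F1) and (F3), $f_0\notin\operatorname{ReLU}_{\mathcal H}(n-1)$. By Theorem 1.3, $\mathcal H$ is essential and $\operatorname{ReLU}_{\mathcal H}(n)=\mathcal S(\mathcal H)$. If two consecutive spaces in the chain were equal, then all later ones would be equal too. So all inclusions are strict.

Finally, let $f=f_0+C\sum_h|h|$, where $h$ ranges over the defining functions of the hyperplanes. For large $C$ all bends of $f$ are positive, so $f$ is convex and $B(f)=\bigcup\mathcal H$. The added sum lies in $\operatorname{ReLU}_{\mathcal H}(1)$, so $\phi(f)=1$. ∎

The theorem can also be phrased with Newton polytopes, as in [10, Section 5]. Let $P$ be the polytope with support function $f$. Suppose $P+Q=Q'$, where $Q$ and $Q'$ are built from points in $n-1$ rounds, each forming Minkowski sums of convex hulls of pairs. Then one of these convex hulls has an edge parallel to no edge of $P$. Otherwise all their support functions would lie in $\mathcal S(\mathcal H)$, and the identity $\max\{g,g'\}=g'+\sigma(g-g')$ would give $f\in\operatorname{ReLU}_{\mathcal H}(n-1)$.

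It remains to prove Proposition 3.2.

### 3.2 Independent Arrangements

Consider finitely many arrangements $\mathcal G_b$ in $\mathbb R^k$, each with a *center* $p_b$ that lies on all its hyperplanes. We call them *independent* if the following hold.

- **(I1)** No center $p_b$ lies on a hyperplane of $\mathcal G_{b'}$ with $b'\ne b$. In particular, the arrangements are disjoint.
- **(I2)** If $k\geq2$, then any three distinct hyperplanes with a common affine subspace of dimension $k-2$ belong to the same $\mathcal G_b$.

**Lemma 3.3.** *Let $\mathcal G$ be the union of independent arrangements $\mathcal G_b$, and let $u\in\mathcal S(\mathcal G)$. Then $u-\sum_bu^{p_b}$ is affine, and $B(u^{p_b})\subseteq B(u)$ for all $b$.*

*Proof.* Let $H=\{h=0\}\in\mathcal G_b$. Remove the other hyperplanes of $\mathcal G_b$ from $H$, and let $R$ be a component of what remains. It is a relatively open convex cone with apex $p_b$.

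By (I2), the points of $R$ on three or more hyperplanes of $\mathcal G$ lie in finitely many affine subspaces of codimension at least two in $H$. Removing them leaves $R$ connected. On the remainder, the coefficient of $|h|$ in the local form of $u$ is locally constant by (2). Hence $u$ has constant bend along $R$.

The function $u^{p_b}$ also has constant bend along $R$, and it agrees with $u$ near $p_b$. So $u$ and $u^{p_b}$ have the same bends along all hyperplanes of $\mathcal G_b$. Both claims follow. ∎

**Lemma 3.4.** *Let $\mathcal G$ be as above, and let $u,v\in\mathcal S(\mathcal G)$ satisfy $uv=0$. Let $S\subseteq B(u)$ and $T\subseteq B(v)$ be relatively open subsets of hyperplanes $H\in\mathcal G_b$ and $H'\in\mathcal G_{b'}$, respectively, where $b\ne b'$. Then $S\cap T=\emptyset$.*

*Proof.* Otherwise $S\cap T$ is a nonempty, relatively open subset of the $(k-2)$-dimensional space $H\cap H'$. By (I2), it contains a point $x$ on no third hyperplane. Write $H=\{h=0\}$ and $H'=\{h'=0\}$. Near $x$, the function $v$ has the form (2), with $\alpha'\ne0$ because $T\subseteq B(v)$. So the restriction of $v$ to $H$ is not affine near $x$.

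However, $v$ vanishes on $B(u)$, since $v(y)\ne0$ forces $u=0$ near $y$. Thus $v=0$ on $S$, a contradiction. ∎

### 3.3 Lifting a Hard Family

Let $k\ge1$, and let $N\ge4$ be even. We construct a hard family with $N$ members in $\mathbb R^{k+1}$ from a hard family $(\mathcal H_b,f_b,\phi_b)_{b\in I}$ in $\mathbb R^k$. We choose the latter, together with a *target* in $\mathbb R^k$ for each $b$, as follows.

- If $k=1$, we use the family (3), and both targets are $0$. We set $b_1=1$ and $b_2=2$.
- If $k\ge2$, let $M=k2^{k+1}+2$. By induction there is a hard family with $M^k$ members. We index it by the grid $I=\{0,\dots,M-1\}^k$, and the target of $b$ is $b$ itself. Let $o$ be the grid point at the origin, and fix two other grid points $b_1\ne b_2$.

The new family is indexed by $a\in\mathbb Z/N\mathbb Z$. We choose points $p_{a,b}\in\mathbb Q^k$ subject to the identifications
$$p_{a,b}=p_{a+1,b}\quad\text{whenever}\quad\begin{cases}b=b_1\text{ and }a\text{ is even, or}\\ b=b_2\text{ and }a\text{ is odd, or}\\ b\notin\{b_1,b_2\}.\end{cases}\tag{4}$$

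We want the translates $p_{a,b}+\mathcal H_b$, one for each class of identified points, to be independent. Each violation of (I1) imposes a nontrivial linear equation on the points. So does each violation of (I2), because one of the three hyperplanes can be translated without moving the other two. Hence we can achieve independence with every $p_{a,b}$ within $\ell_\infty$-distance $1/20$ of the target of $b$. For $k\ge2$, we then translate all points together so that $p_{a,o}=0$. In either case, every point ends up within distance $1/10$ of its target.

Write the points of $\mathbb R^{k+1}$ as $(x,\tau)$. Let $\mathcal H'_a$ consist of $\{\tau=0\}$ and the hyperplanes
$$\{(x,\tau)\mid x-\tau p_{a,b}\in H\},\qquad b\in I,\ H\in\mathcal H_b.$$
Define
$$f'_a(x,\tau)=\begin{cases}(-1)^a\sum_{b\in I}f_b(x-\tau p_{a,b})&\text{if }\tau\ge0,\\0&\text{if }\tau\le0.\end{cases}$$
The two cases agree at $\tau=0$ by (F1). So $f'_a$ is a positively homogeneous function in $\mathcal S(\mathcal H'_a)$.

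To define $\phi'_a$, let $u\in\mathcal S(\mathcal H'_a)$ and $\eta\in\{\pm1\}$. The slice $u_\eta(x)=u(x,\eta)$ conforms to the union of the arrangements $\eta p_{a,b}+\mathcal H_b$, $b\in I$. These are independent for both signs, since the two slices are reflections of each other. Let
$$u_{\eta,b}(x)=(u_\eta)^{\eta p_{a,b}}(x+\eta p_{a,b})$$
be the localization of the slice at the $b$-th center, moved to the origin. By (I1), $u_{\eta,b}\in\mathcal S(\mathcal H_b)$.

By Lemma 3.3, $u(x,\eta)$ and $\sum_bu_{\eta,b}(x-\eta p_{a,b})$ differ by an affine function of $x$. Replace $x$ by $\lambda x$, divide by $\lambda$, and let $\lambda\to\infty$. Since $u$ and all $u_{\eta,b}$ are positively homogeneous up to constants, it follows that $u(x,0)$ and $\sum_bu_{\eta,b}(x)$ differ by an affine function. This holds for both signs, so $\sum_b(u_{+1,b}-u_{-1,b})$ is affine. By (F2), the number
$$\phi'_a(u)=(-1)^a\,\phi_b(u_{+1,b}-u_{-1,b})\tag{5}$$
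**does not depend on $b\in I$**. This defines the linear map $\phi'_a$. It vanishes on affine functions.

### 3.4 Proof of Proposition 3.2

We verify that $(\mathcal H'_a,f'_a,\phi'_a)_a$ is a hard family in $\mathbb R^{k+1}$.

**Property (F1).** For each $b$, the terms $(-1)^af_b(x-\tau p_{a,b})$ cancel in pairs by (4). Thus $\sum_af'_a=0$. For $u=f'_a$ we have $u_{-1,b}=0$, and by (I1) the function $u_{+1,b}$ equals $(-1)^af_b$ up to an affine function. Hence $\phi'_a(f'_a)=1$.

**Property (F2).** Suppose that $u^{(a)}\in\mathcal S(\mathcal H'_a)$ and that $\sum_au^{(a)}$ is affine. Fix $a$. Let $b=b_1$ if $a$ is even and $b=b_2$ otherwise, and put $p=p_{a,b}=p_{a+1,b}$.

The translate $p+\mathcal H_b$ is used only by the indices $a$ and $a+1$. By (I1), the slices $u^{(a')}_\eta$ of all other indices $a'$ are affine near $\eta p$. Localizing the sum at $\eta p$ shows that $u^{(a)}_{\eta,b}+u^{(a+1)}_{\eta,b}$ is affine for both signs $\eta$. Now (5) gives $\phi'_a(u^{(a)})=\phi'_{a+1}(u^{(a+1)})$. Since $a$ was arbitrary, all these values coincide.

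**Properties (F3) and (F4) for $k=1$.** Here $\mathcal H'_a$ consists of three lines in the plane. The space $\operatorname{ReLU}_{\mathcal H'_a}(1)$ is spanned by the affine functions, $|\tau|$, $|x-\tau p_{a,1}|$, and $|x-\tau p_{a,2}|$. For each of these, $u_{+1,b}-u_{-1,b}$ is affine. This proves (F3).

If $u$ has bend zero on both rays of one of the lines, then it conforms to the other two. It then has the form (2) on the whole plane, so $\phi'_a(u)=0$. Thus, if $\phi'_a(u)\neq0$, then $B(u)$ contains an open ray of each line. This proves (F4) with the constant $p_{a,1}\in[-\frac1{10},\frac1{10}]$.

**Property (F4) for $k\ge2$.** Let $\phi'_a(u)\ne0$. By (5), $\phi_o(u_{\eta,o})\ne0$ for some $\eta$. Since $p_{a,o}=0$, property (F4) of the old family and Lemma 3.3 give
$$S(s)\cup T(c_o,t)\subseteq B(u_{\eta,o})\subseteq B(u_\eta)$$
for some $s,t$. If $x\in B(u_\eta)$, then $(x,\eta)\in B(u)$, and $B(u)$ is a cone. Hence $B(u)$ contains the walls $S((s,\eta))$ and $T(c_o,(t,\eta))$ in $\mathbb R^{k+1}$.

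**Property (F3) for $k\ge2$.** Suppose that $\phi'_a$ does not vanish on $\operatorname{ReLU}_{\mathcal H'_a}(k)$. Then there is $g\in\operatorname{ReLU}_{\mathcal H'_a}(k-1)$ such that $u=\sigma\circ g$ lies in $\mathcal S(\mathcal H'_a)$ and $\phi'_a(u)\ne0$. Put $v=\sigma\circ(-g)=u-g$. Then $v\in\mathcal S(\mathcal H'_a)$ and $uv=0$.

*Step 1: both $u$ and $v$ have a wall at every grid point.* Let $b\in I$. By (5), there is a sign $\eta=\eta_b$ with $\phi_b(u_{\eta,b})\ne0$. By Observation 2.1, $g_{\eta,b}\in\operatorname{ReLU}_{\mathcal H_b}(k-1)$, so $\phi_b(g_{\eta,b})=0$ by (F3) for the old family. Therefore $\phi_b(v_{\eta,b})\neq0$ as well.

Put $q_b=\eta_bp_{a,b}$. By (F4) for the old family and Lemma 3.3, there are sign vectors $s^b,t^b$ with
$$q_b+S(s^b)\subseteq B(u_{\eta_b}),\qquad q_b+T(c_b,t^b)\subseteq B(v_{\eta_b}).\tag{6}$$
The walls $S(s^b)$ and $T(c_b,t^b)$ consist of breakpoints of functions in $\mathcal S(\mathcal H_b)$. So both translated walls lie in hyperplanes of $q_b+\mathcal H_b$.

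*Step 2: finding two suitable grid points.* Color $b$ by the pair $(\eta_b,w^b)$, where
$$w^b=(-s^b_1,t^b_2,\dots,t^b_k)\in\{\pm1\}^k.$$
There are $2^{k+1}$ colors, so some color $(\eta,w)$ occurs at least $M^k/2^{k+1}>kM^{k-1}$ times.

The grid is covered by at most $kM^{k-1}$ lines of direction $w$. Indeed, walking from any grid point in steps of $w$, we last meet the grid on one of $k$ facets determined by $w$. Hence two grid points $b\ne b'$ of color $(\eta,w)$ lie on the same line. After exchanging them if necessary, $\eta(b-b')=\lambda w$ for an integer $\lambda\ge1$. The vector $d=q_b-q_{b'}$ therefore satisfies
$$\lambda-\tfrac15\le w_jd_j\le\lambda+\tfrac15\qquad\text{for all }j.$$

*Step 3: their walls cross.* Let $c=c_{b'}$, and define $y\in\mathbb R^k$ by
$$y_1=cd_2,\qquad y_2=d_2,\qquad y_j=d_j+\tfrac12s^b_j\quad(j\ge3).$$
For $j\ge2$ we have $t^{b'}_jy_j=w_jy_j\ge\frac45-\frac12>0$. Thus $y\in T(c,t^{b'})$.

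The vector $y-d$ has second coordinate $0$, and its $j$-th coordinate is $s^b_j/2$ for $j\ge3$. Since $s^b_1=-w_1$ and $|c|\le\frac12$, we also have
$$s^b_1(y_1-d_1)=w_1d_1-w_1cd_2\ge\left(\lambda-\tfrac15\right)-\tfrac12\left(\lambda+\tfrac15\right)>0.$$
Thus $y-d\in S(s^b)$.

Consequently, the point $q_{b'}+y=q_b+(y-d)$ lies in both $q_b+S(s^b)$ and $q_{b'}+T(c_{b'},t^{b'})$. In view of (6), this contradicts Lemma 3.4 for $u_\eta$ and $v_\eta$. This proves (F3).

**The number of hyperplanes.** The arrangements in $\mathbb R^2$ have three lines. Lifting from $\mathbb R^k$ to $\mathbb R^{k+1}$ multiplies the number of hyperplanes by $M^k=2^{O(k^2)}$ and adds one. This gives the bound $2^{O(k^3)}$, independently of $N$, and all hyperplanes are rational. The proof of Proposition 3.2 is complete. ∎

## 4 Going Beyond Conforming Networks

In this section we prove Theorem 1.5. A shallow NN needs an additional hyperplane through the center of each translate of our hard function. We place many translates so that they share their own hyperplanes, while no additional hyperplane can serve more than a constant number of them.

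Let $\mathcal H=\{H_1,\dots,H_r\}$ and $f$ be given by Theorem 1.4. Call a hyperplane *foreign* if it is not a translate of any $H_i$.

**Lemma 4.1.** *For every $L\in\mathbb N$, there is a set $Z\subseteq\mathbb R^n$ of $L^r$ points with the following properties. The arrangement $\mathcal F=\{z+H_i\mid z\in Z,\ 1\le i\le r\}$ has at most $rL^{r-1}$ hyperplanes, and every foreign hyperplane contains at most $2^{n+1}$ points of $Z$.*

We again show first how this implies the theorem.

*Proof of Theorem 1.5.* Let $F(x)=\sum_{z\in Z}f(x-z)$ and $m=rL^{r-1}$. The function $F$ is convex and lies in $\mathcal S(\mathcal F)$, and $\mathcal F$ is essential. By Theorem 1.3 and Lemma 1.1, $F$ is computed by an NN with $n$ hidden layers and hyperplane count at most $m$.

Now suppose that $F$ is computed by a $\mathcal G$-conforming NN with at most $n-1$ hidden layers. We claim that every $z\in Z$ lies on a foreign hyperplane of $\mathcal G$. Otherwise $\mathcal G_z\subseteq z+\mathcal H$, and Observation 2.1 gives $F^z\in\operatorname{ReLU}_{z+\mathcal H}(n-1)$.

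For $z'\in Z\setminus\{z\}$, the localization of $f(\,\cdot-z')$ at $z$ conforms to the hyperplanes of $z+\mathcal H$ that also contain $z'$. These have rank at most $n-1$. By Theorem 1.3, this localization lies in $\operatorname{ReLU}_{z+\mathcal H}(n-1)$ too. Subtracting all these functions from $F^z$ leaves $f(\,\cdot-z)$, which contradicts $f\notin\operatorname{ReLU}_{\mathcal H}(n-1)$.

The claim and Lemma 4.1 give
$$|\mathcal G|\ge\frac{L^r}{2^{n+1}}=\frac{(m/r)^{1+1/(r-1)}}{2^{n+1}}.$$
Since $r$ depends only on $n$, the theorem follows with $\varepsilon=1/(r-1)$. ∎

*Proof of Lemma 4.1.* Fix a rational basis of each $H_i$. Choose points $q_{i,1},\dots,q_{i,L}\in H_i$ such that all $D=rL(n-1)$ coordinates in these bases are algebraically independent over $\mathbb Q$. Let
$$Z=\{q_{1,j_1}+\dots+q_{r,j_r}\mid 1\le j_1,\dots,j_r\le L\}.$$
By algebraic independence, these $L^r$ sums are distinct. The hyperplane $z+H_i$ does not depend on $j_i$, so $|\mathcal F|\le rL^{r-1}$.

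Let $G=\{\psi=\gamma\}$ be a foreign hyperplane, with $\psi$ linear. Let $K$ be the field generated by $\gamma$ and the $n$ coefficients of $\psi$. Over $K$, our $D$ coordinates have transcendence degree at least $D-(n+1)$.

Each point of $Z\cap G$ gives an equation $\sum_i\psi(q_{i,j_i})=\gamma$. We record it by its incidence vector in $\{0,1\}^{rL}$. Since $G$ is foreign, the expressions $\psi(q_{i,j})$ are nonzero $K$-linear forms in disjoint sets of coordinates. So if the incidence vectors span a space of dimension $\rho$, then the coordinates satisfy $\rho$ independent affine equations over $K$. It follows that $\rho\le n+1$.

A space of dimension $\rho$ projects injectively onto some $\rho$ coordinates, so it contains at most $2^\rho$ vectors with entries in $\{0,1\}$. Hence $|Z\cap G|\le2^{n+1}$. ∎

## 5 Future Research

Theorems 1.3 and 1.4 determine the worst-case conforming depth as a function of the dimension. A natural next parameter is the number $m$ of hyperplanes. Our construction gives the lower bound $\Omega((\log m)^{1/3})$. We do not know whether an arrangement with polynomially many hyperplanes in $\mathbb R^n$ can require depth linear in $n$.

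The exponent $\varepsilon$ in Theorem 1.5 is very small, and it would be interesting to know whether it can be chosen independently of $n$. Further directions include:

- characterizing the arrangements for which two conforming layers suffice;
- determining the worst-case depth of conforming maxout networks of a fixed rank greater than two;
- finding the complexity of computing the conforming depth of a given function.

## References

[1] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

[2] G. Averkov, C. Hojny, and M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. *ICLR*, 2025.

[3] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.

[4] E. Bakaev, F. Brunck, C. Hertrich, J. Stade, and A. Yehudayoff. Better neural network expressivity: subdividing the simplex. arXiv:2505.14338, 2025.

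[5] M. Beck and S. Robins. *Computing the Continuous Discretely*. Springer, second edition, 2015.

[6] F. Brunck, C. Hertrich, K. Rueß, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[7] L. O. Chua and A.-C. Deng. Canonical piecewise-linear representation. *IEEE Transactions on Circuits and Systems*, 35, 1988.

[8] M. Grillo, C. Hertrich, and G. Loho. Depth-bounds for neural networks via the braid arrangement. *NeurIPS*, 2025. arXiv:2502.09324.

[9] C. Haase, C. Hertrich, and G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. *ICLR*, 2023.

[10] C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *SIAM Journal on Discrete Mathematics*, 37(2):997–1029, 2023. arXiv:2105.14835.

[11] C. Kahlert and L. O. Chua. The complete canonical piecewise-linear representation I: The geometry of the domain space. Memorandum UCB/ERL M90/26, University of California, Berkeley, 1990.

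[12] C. Koutschan, A. Ponomarchuk, and J. Schicho. Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421, 2024.

[13] J.-N. Lin, H.-Q. Xu, and R. Unbehauen. A generalization of canonical piecewise-linear functions. *IEEE Transactions on Circuits and Systems I*, 41, 1994.

[14] Z. Lu. A note on the representation power of GHHs. arXiv:2101.11286, 2021.

[15] D. Myrisiotis. A witnessing duality for ReLU network depth. arXiv:2610.38281, 2026.

[16] I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[17] J. L. Valerdi. On minimal depth in neural networks. arXiv:2402.15315, 2024.

[18] S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory*, 51(12):4425–4431, 2005.

[19] L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001, 2025.

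[20] J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.
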